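# Path Following under the Row $\mathscr W$-Property; Polynomial Average Complexity for Right Definite Multiparameter Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The extended vertical LCP with the row $\mathscr W$-property is the diagonal case of the right definite multiparameter eigenvalue problem. The latter has exponentially many eigenvalues, labeled by multi-indices. We give two deterministic path-following algorithms which compute the eigenvalue with a given multi-index to $p$ bits, from rational data and an upper bound $\kappa$ on a condition number. For every multi-index, the first takes time polynomial in the input length, $p$, and $\kappa$. For every input, the time of the second, averaged over the multi-indices, is polynomial in the input length, $p$, and $\log\kappa$. If an exponentially small perturbation of the data is allowed, the condition number disappears from the average bound and the row $\mathscr W_0$-property suffices. For complementarity problems of order $n$ with two choices per row, we show that biasing the random multi-index by $n^{-1/2+\varepsilon}$ makes the problem as hard as the worst case of the $\mathbf P$-matrix LCP. We also show that feasible methods which stay near the product central path of Sznajder and Gowda can need exponentially many steps when $\kappa=4$.

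## 1. INTRODUCTION

Given $B_0,\dots,B_k\in R^{n\times n}$ and $b_0,\dots,b_k\in R^n$, the *extended vertical LCP* asks for a solution of

$$(B_0x+b_0)\wedge\cdots\wedge(B_kx+b_k)=0, \tag{1}$$

where $\wedge$ is the componentwise minimum. A *row representative* is a matrix whose $i$th row is, for each $i$, the $i$th row of some $B_j$. Sznajder and Gowda [19] say that $\{B_0,\dots,B_k\}$ has the *row $\mathscr W$-property* if all row representatives have determinants of one strict sign. This holds exactly when (1) is uniquely solvable for all $b_j$. The *row $\mathscr W_0$-property* allows some, but not all, of the determinants to vanish. They show that it makes the Newton systems of an interior point method nonsingular, and they leave the convergence of that method aside.

Our question is how fast path following can be under these determinantal hypotheses. We study it in a larger setting. For $i=1,\dots,n$, let

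$$A_i(x)=A_{i0}+L_i(x),\qquad L_i(x)=\sum_{l=1}^n x_lA_{il}, \tag{2}$$

where the $A_{il}$ are real symmetric matrices of order $m_i$. An *eigenvalue* of (2) is a point $x$ at which every $A_i(x)$ is singular. For unit vectors $u_i\in R^{m_i}$, put

$$\Delta(u)=\det\,[u_i^TA_{il}u_i]_{i,l=1}^n .$$

DEFINITION 1. The system (2) has the

(a) row $\mathscr W$-property if $\Delta$ is everywhere positive or everywhere negative;

(b) row $\mathscr W_0$-property if $\Delta$ is not identically zero and does not take both signs.

Property (a) is the *right definiteness* of multiparameter spectral theory [2, 21]. Write $\lambda_1\leqslant\lambda_2\leqslant\cdots$ for the eigenvalues of a symmetric matrix. Under (a), for each *multi-index* $r=(r_1,\dots,r_n)$ with $1\leqslant r_i\leqslant m_i$, there is exactly one point $x^r$ such that

$$\lambda_{r_i}(A_i(x^r))=0\qquad(i=1,\dots,n). \tag{3}$$

These $D=m_1\cdots m_n$ points are the eigenvalues, listed with multiplicity.

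Suppose that $A_i(x)$ is diagonal with entries $(B_jx+b_j)_i$. By multilinearity, $\Delta(u)$ ranges over convex combinations of the determinants of the row representatives, so Definition 1 agrees with [19]. Problem (1) is (3) with $r=(1,\dots,1)$. The other multi-indices replace minima by other order statistics.

The classical way to solve (2) passes to matrices of order $D$ [2]. Continuation methods avoid these matrices [16, 17]. Eisenmann [8] applies a semismooth Newton method to (3), proving local convergence and, for certain extreme multi-indices, global convergence. We know of no earlier bound polynomial in $n$ for computing even one eigenvalue of a general right definite problem. For the standard LCP, interior point bounds are polynomial in the handicap [11], or in its optimally rescaled version [9], and this can be exponential in the input length. Problem (1) with the row $\mathscr W$-property is polynomially equivalent to the $\mathbf P$-matrix LCP [5], for which no polynomial algorithm is known.

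In Section 3 we construct a central path for every multi-index. It yields $x^r$ in time polynomial in the input length, the number of bits required, and a given condition bound $\kappa$ (Theorem 4).

Section 4 contains the main result, Theorem 5: **for every right definite input, $\kappa$ can be replaced by $\log\kappa$ on average over $r$.** No probability distribution is placed on the matrices, and multiple eigenvalues are allowed. In particular, a uniformly random eigenvalue of any such problem can be computed within this bound in expectation. In Section 5 we remove $\kappa$ altogether and assume only the row $\mathscr W_0$-property, at the price of an exponentially small perturbation of the data.

The average bound does not give a polynomial algorithm for the single multi-index $(1,\dots,1)$. In Section 6 we show that extending it to slightly biased multi-indices would already solve every $\mathbf P$-matrix LCP in expected polynomial time. We also show that the central path suggested in [19] cannot replace ours in Theorem 4.

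For diagonal data with $k=1$, averaging over $r$ is a sign-invariant model, and polynomial expected bounds for pivoting in such models are due to Todd [20]. For nondiagonal data there are no bases to count. We instead use Bézout's theorem on all branches of a curve at once, as Dedieu, Malajovich, and Shub [7] did for the average curvature of the central path in linear programming. We combine this with subdivision at the zeros of a high derivative, a device of Yomdin [22] and Bombieri and Pila [4]. The average bounds of Beltrán and Pardo [3] for polynomial systems differ in that the input itself is random.

## 2. PRELIMINARIES

We write $|\cdot|$ for the maximum norm on $R^n$ and its induced matrix norm, and $\|\cdot\|$ for the spectral norm of a symmetric matrix. Let $m=\max m_i$ and $d=\sum m_i$. In statements about algorithms, the data are rational of total binary length $\sigma$, and time is measured in bit operations. Dividing each $A_i$ by a positive number, we assume throughout that

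$$\|A_{i0}\|\leqslant1,\qquad \|L_i(x)\|\leqslant|x|. \tag{4}$$

A *condition bound* is a positive integer $\kappa$ such that for every $x$ there is an $i$ with

$$\lambda_{\min}(L_i(x))\geqslant |x|/\kappa\quad\text{or}\quad\lambda_{\max}(L_i(x))\leqslant-|x|/\kappa. \tag{5}$$

The following facts will be used.

1. The row $\mathscr W$-property holds if and only if, for each $x\ne0$, some $L_i(x)$ is definite. Indeed, $u_i^TL_i(x)u_i$ ranges over the interval between the extreme eigenvalues of $L_i(x)$, so the latter condition says that $\Delta$ has no zero. Also, $\Delta$ is a continuous function on a product of projective spaces, which is connected.

2. If $|\Delta|\geqslant\delta>0$ everywhere, then any integer $\kappa\geqslant n!/\delta$ is a condition bound. Otherwise there are $x$ and $u$ with $|Rx|<|x|/\kappa$, where $R=[u_i^TA_{il}u_i]$. The entries of $R$ lie in $[-1,1]$, so Cramer's rule gives $|R^{-1}|\leqslant n!/\delta$, a contradiction.

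3. (The Lax conjecture, proved in [10, 12].) Let $h(\nu,w,z)$ be a real homogeneous polynomial of degree $m$ with $h(1,0,0)=1$. If $h(\cdot,w,z)$ has only real zeros for all real $w,z$, then $h=\det(\nu I-wB-zC)$ for some real symmetric $B,C$ of order $m$.

4. (The bihomogeneous Bézout bound [13].) Let $f_0,\dots,f_n$ be polynomials in $(x,t)\in\mathbb C^n\times\mathbb C$, where $f_i$ has total degree at most $e_i$ in $x$ and degree at most $e_i$ in $t$. The number of isolated common zeros is at most the coefficient of $\alpha^n\beta$ in $\prod_i(e_i\alpha+e_i\beta)$, that is, $(n+1)e_0\cdots e_n$.

5. Determinants of rational matrices can be computed in polynomial time, and a rational number of known maximal length can be recovered in polynomial time from polynomially many of its bits [18]. The zeros of a rational univariate polynomial can be computed to $b$ bits in time polynomial in $b$ and the length of its list of coefficients [15].

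## 3. A CENTRAL PATH FOR EVERY MULTI-INDEX

For a symmetric matrix $A$ and $s\geqslant0$, define

$$\chi(\nu;A,s)=\sum_{j\geqslant0}\frac{(-s^2/2)^j}{j!}\,\frac{\partial^{2j}}{\partial\nu^{2j}}\det(\nu I-A). \tag{6}$$

For $A=\operatorname{diag}(y,z)$, the equation $\chi(0;A,s)=0$ is the usual centrality condition $yz=s^2$. For $A=\operatorname{diag}(y,z,w)$, it reads

$$yzw=s^2(y+z+w). \tag{7}$$

Separating real zeros by a differential operator is an idea of Nuij [14]. The motion of the zeros under (6) is also classical; see [6].

LEMMA 2. *Let $A,E,E'$ be symmetric matrices of order $m$. Then $\chi(\cdot\,;A,s)$ has real zeros $\nu_1(A,s)\leqslant\cdots\leqslant\nu_m(A,s)$, with $\nu_j(A,0)=\lambda_j(A)$, and the following hold:*

(a) $\nu_{j+1}(A,s)-\nu_j(A,s)\geqslant2s/m$ *and* $|\nu_j(A,s)-\nu_j(A,s')|\leqslant m^2|s-s'|$.

(b) $\lambda_{\min}(E)\leqslant\nu_j(A+E,s)-\nu_j(A,s)\leqslant\lambda_{\max}(E)$.

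(c) *For $s>0$, the function $\nu_j(\cdot,s)$ is real analytic, and its second derivative in the directions $E,E'$ has absolute value at most $(2m/s)\|E\|\|E'\|$.*

*Proof.* The case $m=1$ is trivial, so let $m\geqslant2$.

(a): By continuity of zeros, we may assume that $A$ has simple eigenvalues. Put $\mu=s^2$. Then $\partial_\mu\chi=-\frac12\partial_\nu^2\chi$. As long as the zeros are real and simple, it follows that

$$\frac{d\nu_j}{d\mu}=\sum_{l\ne j}\frac1{\nu_j-\nu_l}. \tag{8}$$

Let $g$ be the smallest gap between consecutive zeros. For any $j$ with $\nu_{j+1}-\nu_j=g$,

$$\begin{aligned}\frac{d(\nu_{j+1}-\nu_j)}{d\mu}&=\frac2g-\sum_{l\ne j,j+1}\frac{g}{(\nu_{j+1}-\nu_l)(\nu_j-\nu_l)}\\&\geqslant\frac1g\left(2-\sum_{a=1}^{j-1}\frac1{a(a+1)}-\sum_{a=1}^{m-j-1}\frac1{a(a+1)}\right)\\&=\frac1g\left(\frac1j+\frac1{m-j}\right)\geqslant\frac4{mg}.\end{aligned}$$

Hence the locally Lipschitz function $g^2$ has derivative at least $8/m$ almost everywhere. The zeros therefore never collide, they remain real, and $g\geqslant s\sqrt{8/m}\geqslant2s/m$. Now (8) gives $|d\nu_j/ds|\leqslant2sm/g\leqslant m^2$.

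(b): The polynomial $h(\nu,w,z)=\chi(\nu;wA+zE,|w|s)$ is homogeneous of degree $m$ and monic in $\nu$. We have just seen that its zeros in $\nu$ are real. Take $B,C$ as in Fact 3. Setting $w=0$ shows that $C$ and $E$ have the same eigenvalues. Setting $w=1$ gives

$$\nu_j(A+zE,s)=\lambda_j(B+zC). \tag{9}$$

Weyl's inequalities now give (b).

(c): Simple zeros are analytic functions of the coefficients. Let $v_1,\dots,v_m$ be orthonormal eigenvectors of $B$. The second derivative of (9) at $z=0$ is

$$2\sum_{l\ne j}\frac{(v_l^TCv_j)^2}{\lambda_j(B)-\lambda_l(B)}.$$

By (a), its absolute value is at most $(m/s)\|E\|^2$. Polarization completes the proof. ■

For a symmetric matrix $A$ of order $m_i$ and $0\leqslant t\leqslant1$, put

$$A^{[t]}=tA+(1-t)\frac{\operatorname{tr}A}{m_i}I. \tag{10}$$

This is linear in $A$, and the eigenvalues of $A^{[t]}$ lie between the extreme eigenvalues of $A$. Thus (4) and (5) are preserved when (10) is applied to the data. Given a multi-index $r$, define $F_{t,s}:R^n\to R^n$ by

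$$F_{t,s}(x)_i=\nu_{r_i}\big(A_i(x)^{[t]},s\big).$$

Equation (3) is $F_{1,0}(x)=0$.

LEMMA 3. *Let $\kappa$ be a condition bound, and let $t,s\in[0,1]$.*

(a) *$F_{t,s}$ is a homeomorphism of $R^n$, and*

$$|x-y|/\kappa\leqslant|F_{t,s}(x)-F_{t,s}(y)|\leqslant|x-y|. \tag{11}$$

(b) *Let $s>0$, $F_{t,s}(x^*)=c$, and $|y-x^*|\leqslant\rho:=s/(8m\kappa)$. Then the Newton iterate $y^+$ of $y$ for the equation $F_{t,s}=c$ satisfies $|y^+-x^*|\leqslant|y-x^*|/8$.*

*Proof.* Lemma 2(b), with (4) and (5), gives (11). The range of $F=F_{t,s}$ is then closed, and it is open by invariance of domain. This proves (a).

For $s>0$, (11) gives $|F'(y)^{-1}|\leqslant\kappa$. By Lemma 2(c), $F'$ has Lipschitz constant $2m/s$. Hence $|y^+-x^*|\leqslant(\kappa m/s)|y-x^*|^2$, which gives (b). ■

By *correcting* $y$ to accuracy $\zeta\leqslant\rho$, we mean taking $O(1+\log(\rho/\zeta))$ Newton steps, each computed and rounded with error at most $\zeta/2$. By Lemma 3(b), the iterates stay within $\rho$ of $x^*$ and end within $\zeta$ of it.

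A correction takes time polynomial in $\sigma$, $\log\kappa$, $\log(1/\zeta)$, and the lengths of $y,t,s$, given $c$ to polynomially many bits. To see this, note that at a rational point the coefficients of $\chi(\nu;A_i(x)^{[t]},s)$ and their $x$-derivatives can be found exactly from determinants, by interpolation. Fact 5 gives the zeros. Implicit differentiation gives $F'$, with denominators at least $(2s/m)^{m_i-1}$ in absolute value. Since $|F'^{-1}|\leqslant\kappa$, polynomially many bits suffice throughout.

THEOREM 4. *Given a system (2) with the row $\mathscr W$-property, a condition bound $\kappa$, any multi-index $r$, and a positive integer $p$, one can compute $x^r$ to accuracy $2^{-p}$ with*

$$O\big(m^3\kappa^2(p+\log(m\kappa))\big)$$

*Newton steps, in time polynomial in $\sigma$, $\kappa$, and $p$.*

*Proof.* Let $c=F_{1,1}(0)$, so that $|c|\leqslant1+m^2$. Define $x(s)$ by $F_{1,s}(x(s))=sc$. Then $x(1)=0$ and $x(0)=x^r$. By Lemma 2(a) and (11),

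$$|x(s)-x(s')|\leqslant3\kappa m^2|s-s'|.$$

Put $\gamma=1/(100m^3\kappa^2)$, and start with $s=1$ and $y=0$. Suppose that $|y-x(s)|\leqslant s/(32m\kappa)$. Choose a dyadic number $s'$ of least length in $[(1-\gamma)s,(1-\gamma/2)s]$. Then

$$|y-x(s')|\leqslant\left(\frac1{32}+\frac3{100}\right)\frac{s}{m\kappa}\leqslant\frac{s'}{8m\kappa}.$$

A bounded number of Newton steps therefore restores the hypothesis at $s'$. We stop when $4\kappa m^2s\leqslant2^{-p}$. ■

## 4. THE AVERAGE COMPLEXITY

THEOREM 5. *There is a deterministic algorithm which, given a system (2) with the row $\mathscr W$-property, a condition bound $\kappa$, a multi-index $r$, and a positive integer $p$, computes $x^r$ to accuracy $2^{-p}$. For every such system, its running time $T(r)$ satisfies*

$$\frac1D\sum_rT(r)\leqslant(\sigma+p+\log\kappa)^{O(1)}.$$

The proof occupies the next two subsections. We fix

$$s=\frac{2^{-p-1}}{\kappa m^2},\qquad\rho=\frac{s}{8m\kappa},\qquad N=\left\lceil\log_2\frac{16\kappa^2}{\rho}\right\rceil, \tag{12}$$

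so that $N=O(p+\log(m\kappa))$. For $0\leqslant t\leqslant1$, let $X_r(t)$ be the zero of $F_{t,s}$ for the multi-index $r$. By the implicit function theorem, $X_r$ is real analytic on $[0,1]$. Moreover,

$$|X_r(1)-x^r|\leqslant2^{-p-1},\qquad|X_r(t)|\leqslant2\kappa,\qquad|X_r(t)-X_r(t')|\leqslant6\kappa^2|t-t'|. \tag{13}$$

These follow from (11) and, respectively, the following consequences of Lemma 2:

$$|F_{1,s}(x^r)|\leqslant m^2s,\qquad |F_{t,s}(0)|\leqslant1+m^2s,\qquad |F_{t,s}(x)-F_{t',s}(x)|\leqslant2(1+|x|)|t-t'|.$$

The starting point $X_r(0)$ is easy to compute, because

$$F_{0,s}(x)_i=\frac{\operatorname{tr}A_i(x)}{m_i}+\nu_{r_i}(0,s)$$

is affine in $x$.

The radius $\rho$ in which we can correct is exponentially small. We compensate by using a predictor of order $N$. It is accurate enough over long steps, except near the zeros of the derivatives of order $N+1$. We first show that an average path has few such zeros.

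### 4.1. *Counting Zeros on All Paths at Once*

Let $Z_r\subset[0,1]$ be the union of the zero sets of those components of $X_r^{(N+1)}$ which do not vanish identically.

LEMMA 6. $\displaystyle\sum_r\#Z_r\leqslant n(n+1)\big(1+2(N+1)d\big)D.$

*Proof.* Say that a polynomial in $(x,t)$ has *bidegree at most $e$* if its total degree in $x$ and its degree in $t$ are both at most $e$. The polynomial

$$P_i(x,t)=\chi\big(0;A_i(x)^{[t]},s\big)$$

has bidegree at most $m_i$ and does not depend on $r$. Every path $(X_r(t),t)$ lies in the set $P_1=\cdots=P_n=0$.

Up to sign, $P_i$ is the product of the numbers $\nu_j(A_i(x)^{[t]},s)$, which are distinct by Lemma 2(a). At $(X_r(t),t)$, exactly the factor $j=r_i$ vanishes. This has two consequences. First, paths with different multi-indices are disjoint. Second, $\nabla_xP_i$ is there a nonzero multiple of the $i$th row of $F_{t,s}'$. Hence $J=\det(\partial P/\partial x)$ is nonzero on every path.

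Put

$$V=-\operatorname{adj}(\partial P/\partial x)\,\partial P/\partial t,\qquad \mathscr D=J\partial_t+\sum_lV_l\partial_{x_l}.$$

The polynomials $J$ and $V_l$ have bidegree at most $d$. Differentiation with respect to $t$ along a path is given by $J^{-1}\mathscr D$. Fix a component $l$, and define

$$Q_0=x_l,\qquad Q_{j+1}=J\,\mathscr DQ_j-2jQ_j\,\mathscr DJ.$$

By induction, $Q_j$ has bidegree at most $1+2jd$, and the $l$th component of $X_r^{(j)}(t)$ equals $Q_j/J^{2j}$ evaluated at $(X_r(t),t)$.

Suppose that the $l$th component of $X_r^{(N+1)}$ is not identically zero but vanishes at $t_0$. Since $J\ne0$, the complex solutions of $P=0$ near $(X_r(t_0),t_0)$ form the graph of the holomorphic continuation of $X_r$. On this graph, $Q_{N+1}$ has an isolated zero at $t_0$. Thus $(X_r(t_0),t_0)$ is an isolated complex solution of

$$P_1=\cdots=P_n=Q_{N+1}=0.$$

Different pairs $(r,t_0)$ give different solutions. By Fact 4, there are at most $(n+1)(1+2(N+1)d)D$ such pairs. Summing over $l$ proves the lemma. ■

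LEMMA 7. *Let $f$ be a smooth function on $[u-H,u+H]$ with $|f|\leqslant K$, and suppose that $f^{(N+1)}$ does not change sign. Then $|f^{(N)}(u)|\leqslant K(2N/H)^N$.*

*Proof.* Since $f^{(N)}$ is monotone, we have $|f^{(N)}|\geqslant|f^{(N)}(u)|$ on one of the intervals $[u-H,u]$ and $[u,u+H]$. Take the $N$th finite difference of $f$ over that interval, with step $H/N$. It equals $(H/N)^Nf^{(N)}(\xi)$ for some $\xi$ in the interval, and its absolute value is at most $2^NK$. ■

### 4.2. *The Algorithm*

Let $\eta=2^{-N}/N$. The following recursive procedure applies to a dyadic interval $I=[a,a+h]\subset[0,1]$ with $h\geqslant2^{-N}$. It receives a point $y$ within $\rho/2$ of $X_r(a)$ and returns a point within $\rho/2$ of $X_r(a+h)$.

*Procedure* CROSS$(I,y)$.

1. If $h=2^{-N}$, correct $y$ at $t=a+h$ to accuracy $\rho/2$, and return the result.

2. Otherwise, for $j=0,\dots,N-1$, correct $y$ at $t=a+j\eta$ to accuracy $\rho\eta^N/(8\kappa)$. Interpolate these $N$ points by a vector polynomial in $t$ of degree less than $N$. Let $z$ be its value at $a+h$.

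3. Compute $|F_{a+h,s}(z)|$ to accuracy $\rho/(4\kappa)$. If the computed value is at most $\rho/(2\kappa)$, *accept* $z$: correct it at $t=a+h$ to accuracy $\rho/2$, and return the result.

4. If $z$ is not accepted, apply CROSS to the left half of $I$ and then to the right half.

*Proof of Theorem 5.* Compute $X_r(0)$ to accuracy $\rho/2$, and apply CROSS to $[0,1]$.

We first check correctness. By (12) and (13), $X_r$ moves by less than $\rho/2$ over an interval of length $2^{-N}$. So the corrections in steps 1 and 2 start within $\rho$ of their targets. An accepted point has true residual less than $\rho/\kappa$. By (11), the correction in step 3 also starts within $\rho$ of its target, and this target belongs to the prescribed multi-index. The recursion has depth at most $N$, and its output is within $\rho/2+2^{-p-1}\leqslant2^{-p}$ of $x^r$.

Apart from its recursive calls, each call takes time polynomial in $\sigma$ and $N$. It remains to count the calls.

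Call $I=[a,a+h]$ *good* if $[a-12h,a+13h]$ contains no point of $Z_r\cup\{0,1\}$. We claim that $z$ is accepted whenever $I$ is good and $h>2^{-N}$. The enlarged interval then lies in $[0,1]$. Apply Lemma 7 to each component of $X_r$, with $H=12h$ and $K=2\kappa$. This gives

$$|X_r^{(N)}(u)|\leqslant2\kappa\left(\frac N{6h}\right)^N\qquad(u\in I).$$

All the nodes lie in $I$, and $N^N<3^NN!$. Interpolation of the exact values therefore has an error at $a+h$ of at most

$$\frac{h^N}{N!}\,2\kappa\left(\frac N{6h}\right)^N\leqslant2\kappa\,2^{-N}\leqslant\frac\rho{8\kappa}.$$

Each Lagrange basis polynomial has absolute value at most $\eta^{1-N}$ at $a+h$. The errors at the nodes thus add at most $N\eta\rho/(8\kappa)\leqslant\rho/(8\kappa)$. Hence $|z-X_r(a+h)|\leqslant\rho/(4\kappa)$. By (11), the true residual is at most $\rho/(4\kappa)$, so $z$ is accepted.

For a given $h$, each point lies in at most 26 of the enlarged intervals. So step 4 is reached at most $26(\#Z_r+2)$ times for each of the $N$ relevant lengths. The number of calls is therefore at most

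$$1+52N(\#Z_r+2).$$

By Lemma 6, the average of this quantity over $r$ is $O(n^2dN^2)$. ■

COROLLARY 8. *Let (2) have the row $\mathscr W$-property, and let a condition bound $\kappa$ be given.*

(a) *For each $\theta\in(0,1)$, all but a fraction $\theta$ of the points $x^r$ can each be computed from $r$, to accuracy $2^{-p}$, in time $(\sigma+p+\log\kappa)^{O(1)}/\theta$.*

(b) *An eigenvalue, uniformly distributed among the $D$ eigenvalues counted with multiplicity, can be computed to accuracy $2^{-p}$ in expected time $(\sigma+p+\log\kappa)^{O(1)}$.*

*Proof.* Part (a) is Markov's inequality. For (b), draw $r$ uniformly. ■

## 5. THE $\mathscr W_0$ CASE

In [19, Theorem 14], a set of matrices with the $\mathscr W_0$-property is perturbed into one with the $\mathscr W$-property. The deformation (10) is such a perturbation, and it comes with an explicit condition bound.

THEOREM 9. *Let (2) have the row $\mathscr W_0$-property, and let $t=1-2^{-p-1}$. The system with coefficients $A_{il}^{[t]}$ has the row $\mathscr W$-property, and*

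$$\|A_{il}^{[t]}-A_{il}\|\leqslant2^{-p}\|A_{il}\|.$$

*Its eigenvalue with multi-index $r$ can be computed to accuracy $2^{-p}$ in a time whose average over $r$ is polynomial in $\sigma$ and $p$ alone.*

*Proof.* The inequality is immediate from (10). Assume that $\Delta\geqslant0$; the other case is the same. Let $u_1,\dots,u_n$ be independent and uniformly distributed on their spheres. The mean of $[u_i^TA_{il}u_i]$ is $\bar R=[\operatorname{tr}A_{il}/m_i]$. By multilinearity, $\det\bar R$ is the mean of $\Delta$, so it is positive. It is a rational number of length polynomial in $\sigma$.

For the perturbed system, the $i$th row of the matrix defining $\Delta$ is

$$(1-t)\bar R_{i\cdot}+t\,[u_i^TA_{il}u_i]_{l=1}^n.$$

Expand the determinant multilinearly in these rows. Each term is a nonnegative multiple of a mean of the original $\Delta$ over some of the $u_i$, and is thus nonnegative. One term is $(1-t)^n\det\bar R$. By Fact 2,

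$$\kappa=\left\lceil\frac{n!\,2^{n(p+1)}}{\det\bar R}\right\rceil$$

is a condition bound. It is computable in polynomial time, and Theorem 5 applies. ■

## 6. CONSEQUENCES FOR COMPLEMENTARITY PROBLEMS

We now return to the diagonal data of (1). Here $x^r$ is the point at which, for every $i$, the $r_i$th smallest of the numbers $(B_jx+b_j)_i$ is zero.

COROLLARY 10. *If the rational matrices $B_0,\dots,B_k$ have the row $\mathscr W$-property and $b_0,\dots,b_k$ are rational, then $x^r$ can be computed exactly, in a time whose average over $r$ is polynomial in $\sigma$.*

*Proof.* The function $|\Delta|$ is bounded below by the least absolute determinant of a row representative, and hence by $2^{-\sigma^{O(1)}}$. Fact 2 gives a condition bound of polynomial length. The point $x^r$ solves a linear system whose matrix is a row representative, so it too has polynomial length. Apply Theorem 5 and Fact 5. ■

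Next we ask how far the distribution of $r$ may be from uniform. Let $k=1$. We say that $r$ has *bias* $\beta$ if its components are independent and equal to 1 with probability $\frac12+\beta$. Bias $\frac12$ gives problem (1).

THEOREM 11. *Consider rational data with $k=1$, of order $n\geqslant2$, having the row $\mathscr W$-property.*

(a) *Fix $c>0$. If $0\leqslant\beta\leqslant c\sqrt{(\ln n)/n}$, then for all such data the algorithm of Corollary 10 finds $x^r$ in polynomial time with probability at least $1-1/n$.*

(b) *Fix $\varepsilon\in(0,\frac12)$. Let $\beta(n)\leqslant\frac12$ be rational, computable in time polynomial in $n$, and at least $n^{-1/2+\varepsilon}$ for large $n$. Suppose that some polynomial-time algorithm finds $x^r$ with probability at least $\frac12$ under bias $\beta(n)$, for all such data. Then every rational $\mathbf P$-matrix LCP can be solved in expected polynomial time.*

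*Proof.* (a): The density of the biased distribution with respect to the uniform one has second moment $(1+4\beta^2)^n\leqslant n^{4c^2}$. By Corollary 10 and Markov's inequality, the running time is polynomial outside a set of uniform measure at most $n^{-4c^2-2}$. By the Cauchy–Schwarz inequality, this set has biased measure at most $1/n$.

(b): Let $M$ be a $\mathbf P$-matrix of order $n_0$, and let $x^*$ solve $x\wedge(Mx+q)=0$. We may assume that $|M|\leqslant1$ and $|q|\leqslant1$. Let $\kappa$ be a condition bound of polynomial length for $\{I,M\}$. By (11), $|x^*|\leqslant\kappa$.

For integers $G\geqslant1$ and $\Gamma\geqslant2\kappa$, introduce $n=n_0(G+1)$ variables $v_{ig}$, where $1\leqslant i\leqslant n_0$ and $0\leqslant g\leqslant G$. Write $x_i=v_{i0}$. For $g\geqslant1$, row $(i,g)$ consists of the two functions

$$\Gamma v_{i,g-1}-v_{ig},\qquad\Gamma^{-1}v_{i,g-1}-v_{ig}.$$

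Row $(i,0)$ consists of two copies of $(Mx+q)_i+v_{iG}$.

We verify the row $\mathscr W$-property by Fact 1. Suppose that at $v$ no row has two linear parts of the same strict sign. Then each $v_{ig}$ is a positive multiple of $v_{i,g-1}$. Thus $(M+\Lambda)x=0$ for some positive diagonal matrix $\Lambda$. Since $M$ is a $\mathbf P$-matrix, $x=0$, and so $v=0$.

Draw $r$ with bias $\beta=\beta(n)$. Let $S_i$ be the number of 1's minus the number of 2's among $r_{i1},\dots,r_{iG}$. Since $G\geqslant n/(2n_0)$, Hoeffding's inequality gives

$$\Pr(S_i\leqslant0)\leqslant\exp(-2\beta^2G)\leqslant\exp(-n^{2\varepsilon}/n_0).$$

For a suitable $G$ polynomial in $n_0$, all $S_i$ are positive with probability at least $\frac34$.

Suppose that they are. Consider the solution with multi-index $r$, and put $y=Mx+q$. Following the chain $v_{i0},\dots,v_{iG}$, we find that

$$y_i=-\Gamma^{-S_i}x_i\ \text{ if }x_i\geqslant0,\qquad y_i=-\Gamma^{S_i}x_i\ \text{ if }x_i<0.$$

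Consequently $|x\wedge y|\leqslant\max(|x|,|y|)/\Gamma\leqslant(1+|x|)/\Gamma$. By (11),

$$|x-x^*|\leqslant\frac\kappa\Gamma\big(1+\kappa+|x-x^*|\big),$$

and so $|x-x^*|\leqslant4\kappa^2/\Gamma$. For a suitable $\Gamma$ of polynomial length, Fact 5 recovers $x^*$.

Each trial therefore succeeds with probability at least $\frac14$. Its answer can be checked, so we repeat until it is correct. ■

Finally, consider $k=2$, with slack vectors $y,z,w$. The interior point method of [19, Section 4.2] is based on the products $\pi_i=y_iz_iw_i$. Its natural central path consists of the strictly feasible points at which all $\pi_i$ are equal. For $0<\theta\leqslant1$, define the neighborhood

$$\mathscr N(\theta)=\{x:\ y,z,w>0,\ \min_i\pi_i\geqslant\theta\max_i\pi_i\}.$$

As in [1], we bound the number of steps of a method from below by counting the segments of a polygonal path in this neighborhood. The example is a folding construction of Klee–Minty type.

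THEOREM 12. *For every $n\geqslant1$ and every $\theta=2^{-b}$, with $b$ a nonnegative integer, there is an extended vertical LCP of order $n+1$, with $k=2$ and of length polynomial in $n$ and $b$, with the following properties:*

(a) *It has the row $\mathscr W$-property and, after normalization, the condition bound $\kappa=4$.*

(b) *Any polygonal path in $\mathscr N(\theta)$ from a point with $\min\pi_i\geqslant1$ to a point with $\max\pi_i\leqslant2^{-3(5n+b+6)}$ has at least $2^n-1$ segments.*

*Proof.* Put $a=\theta\,16^{-n}/64$ and $a_i=4^{-i}a$. In the variables $x_0,\dots,x_n$, let $y_0=z_0=w_0=x_0$. For $i\geqslant1$, let

$$y_i=x_i-\tfrac12\big(x_{i-1}-\tfrac12a_{i-1}\big),\qquad z_i=x_i+\tfrac12\big(x_{i-1}-\tfrac12a_{i-1}\big),\qquad w_i=x_i+1.$$

After division by 2, the data satisfy (4). Choosing $i$ with $|x_i|=|x|$ gives (5) with $\kappa=4$. This proves (a).

For (b), define $\tau_0(\xi)=\xi$ and $\tau_i=\frac12|\tau_{i-1}-\frac12a_{i-1}|$. By induction, $\tau_n$ is affine between consecutive points $ja/2^n$, $0\leqslant j\leqslant2^n$. At these points it equals $a_n$ for even $j$ and $0$ for odd $j$.

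Let $x\in\mathscr N(\theta)$ with $x_0\leqslant a$. For $i\geqslant1$, positivity of $y_i$ and $z_i$ gives $x_i>0$, and hence $w_i>1$. Thus $y_iz_i\leqslant\pi_i\leqslant\pi_0/\theta\leqslant a^3/\theta$. It follows that

$$0<x_i-\tfrac12\big|x_{i-1}-\tfrac12a_{i-1}\big|=\min(y_i,z_i)\leqslant\sqrt{a^3/\theta}=a_n/8.$$

Summing a geometric series, we obtain $|x_n-\tau_n(x_0)|\leqslant a_n/4$.

A path as in (b) starts with $x_0\geqslant1$ and ends with $x_0\leqslant a/2^n$. Consider the first times at which $x_0=ja/2^n$, for $j=2^n,\dots,1$. At these times, $x_n$ is alternately at least $3a_n/4$ and at most $a_n/4$. Since $x_n$ is monotone on each segment, there are at least $2^n-1$ segments. ■

REMARK 13. On the path $y_iz_iw_i=\mu$, a row with three vanishing slacks is displaced by about $\mu^{1/3}$, while a row with two is smoothed only at the scale $\mu^{1/2}$. Theorem 12 exploits this mismatch. Equation (7) smooths both kinds of rows at the same scale $s$, and Theorem 4 solves the above instances in polynomial time.
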